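\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[The Littlewood--Offord problem for permanents and hafnians]
{On the Littlewood--Offord problem for permanents, hafnians and Pfaffians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the concentration function of a real polynomial in
independent random variables whose monomials are perfect matchings
of a graph with $N$ vertices. The coefficients and the
distributions are arbitrary. Up to a factor exponential in $N$ in
the length of the interval, the problem is reduced to the lower
tail of a polynomial without cancellations on a random subgraph.
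For simple graphs, and with a polynomially small error, this
subgraph may be obtained by keeping the edges independently with
probability of order $\log^{-4}N$. In particular, if every
symmetrized entry is at least $1$ in modulus with probability at
least $p$, then a permanent, a hafnian or a Pfaffian of degree $n$
falls into a given interval of length $(cpn)^{n/2}$ with
probability $O(n^2e^{-cpn})$. A similar bound holds on sparse
bipartite expanders.
\end{abstract}

\maketitle

Let $\mathcal G$ be a finite graph without loops, with vertices
$1,\ldots,N$, where $N=2n$, and with edge set $\mathcal E$.
Multiple edges are allowed unless the graph is said to be simple.
Let $X=(X_e)_{e\in\mathcal E}$ be independent real random
variables. We consider the polynomials
\begin{equation}\label{poly}
f(x)=\sum_{M}a_M\prod_{e\in M}x_e,\qquad a_M\in\R,
\end{equation}
where $M$ runs over the perfect matchings of $\mathcal G$. Our aim
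is to estimate the concentration function
$$
Q(F,\tau)=\sup_{y\in\R}\Prob\big(|f(X)-y|\le\tau/2\big),\qquad \tau\ge0,
$$
of the distribution $F=\mathcal L(f(X))$. If $N=2$, then $f(X)$ is
a weighted sum of independent random variables, and this is the
problem of Littlewood and Offord \cite{LO} and Erd\H os \cite{Er}.
The complete bipartite graph gives the determinant, the permanent
and all other immanants of an $n\times n$ matrix. The complete
graph gives the Pfaffian of a skew-symmetric matrix and the hafnian
(all $a_M=1$) of a symmetric one. The hafnian of an adjacency
matrix is the number of perfect matchings.

Random matrices are the main motivation for the modern work on
weighted sums, and for determinants that work has been very
successful. Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that a
random sign matrix is singular with exponentially small
probability. Bourgain, Vu and Wood \cite{BVW} allowed general
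distributions, Tikhomirov \cite{Tikh} found the exact exponent for
signs, and Basak and Rudelson \cite{BR} treated sparse matrices
with identically distributed entries. These proofs rely on linear
algebra, which is not available for other coefficients $a_M$. For
the permanent of a random sign matrix, Tao and Vu \cite{TV} proved
that $Q(F,n^{(1/2-\varepsilon)n})\le n^{-c}$ for large $n$; see
Chen \cite{Chen} for a lower bound on the exponential scale, and
Koehler and Leung \cite{KL} for Gaussian entries. Hunter, Kwan and
Sauermann \cite{HKS} obtained the first exponential estimate: if
all atoms of all entries are at most $b<1$, then the permanent
satisfies $Q(F,0)\le e^{-c(b)n}$. They also indicated that, for
signs, their argument extends to $\tau=n^{(1/2-\varepsilon)n}$. We
are not aware of earlier exponential estimates for hafnians of
discrete matrices, or for permanents of discrete matrices with a
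prescribed sparse support.

We shall use the following notation. The letter $c$ stands for
positive absolute constants, not always the same. The relation
$A\ll B$ means that $A\le cB$, and a subscript indicates a
parameter on which the constant may depend. We put
$\wt X_e=X_e-X_e'$, where $X'$ is an independent copy of $X$. For
$S\subset\mathcal E$ and $z\in\R^{\mathcal E}$, let
\begin{equation}\label{W}
W(S,z)=\sum_{M\subset S}a_M^2\prod_{e\in M}z_e^2 .
\end{equation}
In contrast to \eqref{poly}, this sum has no cancellations. For
$0\le\gamma,\theta\le1$, define a random set of edges
$\Gamma_{\gamma,\theta}$ as follows. The vertices are {\it marked}
independently with probability $\gamma$. The edges with two marked
ends are deleted, and the other edges are kept independently with
probability $\theta$. Thus $\Gamma_\theta=\Gamma_{0,\theta}$ is the
usual bond percolation. These random sets are always independent of
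$X$ and $X'$.

Our starting point is the paper of Eliseeva and Zaitsev \cite{EZ}.
They bound the concentration function of a weighted sum by that of
a symmetric infinitely divisible distribution, and they exploit the
freedom to diminish its spectral measure. The polynomial
\eqref{poly} is a weighted sum of the variables at any one vertex,
so the same majorization can be carried out at all vertices in
turn. Moreover, diminishing the spectral measure wins a small
factor (Lemma~\ref{split} below), and every edge has two ends at
which this can be used. This leads to our main result.

\begin{theorem}\label{main}
There is an absolute constant $K\ge1$ with the following property.
Let\/ $0<\gamma\le1/3$ and\/ $0<\theta\le10^{-6}\gamma^4$. Then, for
any polynomial \eqref{poly}, any independent real random variables
$X_e$ and any\/ $\tau>0$,
\begin{equation}\label{m1}
Q(F,\tau)\le2\,\E\Big(1+\frac{W(\Gamma_{\gamma,\theta},\wt X)}
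{K^N\tau^2}\Big)^{-1/4}.
\end{equation}
Moreover,
\begin{equation}\label{m0}
Q(F,0)\le\Prob\big(W(\Gamma_{\gamma,\theta},\wt X)=0\big).
\end{equation}
\end{theorem}

There is no remainder term here, the parameters $\gamma$ and
$\theta$ may be taken to be absolute constants, and nothing is
assumed about moments or centering. The right-hand side of
\eqref{m0} is the probability that no monomial of $f$ survives in a
random subgraph. In particular, it does not depend on the
arithmetic structure of the coefficients or of the values of the
variables.

The marks cannot be dispensed with in general. For a sum of $m$
random signs we have $N=2$ and $Q(F,0)\ge cm^{-1/2}$, while
\eqref{m0} gives $Q(F,0)\le\gamma^2+e^{-\theta m/2}$. The same
example shows that the exponent $4$ in the condition on $\theta$
cannot be lowered. For simple graphs, however, the marks can be
removed.

\begin{theorem}\label{bond}
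Let the graph $\mathcal G$ be simple, let\/ $0<\theta\le1$, and put
$\Delta=N^2\exp(-\theta^{-1/4}/1400)$. Then, for any\/ $\tau>0$,
\begin{equation}\label{b1}
Q(F,\tau)\le2\,\E\Big(1+\frac{W(\Gamma_{\theta},\wt X)}
{K^N\tau^2}\Big)^{-1/4}+2\Delta,
\end{equation}
and
\begin{equation}\label{b0}
Q(F,0)\le\Prob\big(W(\Gamma_{\theta},\wt X)=0\big)+\Delta .
\end{equation}
\end{theorem}

For symmetric distributions there is a lower bound of the same
form.

\begin{corollary}\label{two}
Let $\mathcal G$ be simple and let all $X_e$ be symmetrically
distributed. For any $A>0$ there is $c(A)>0$ such that, with
$\theta=c(A)\log^{-4}N$ and for all\/ $\tau\ge0$,
$$
\tfrac12\,\Prob\big(W(\mathcal E,X)\le\tau^2/8\big)\le Q(F,\tau)
\ll_A\Prob\big(W(\Gamma_\theta,X)\le(2K)^N\tau^2\big)+N^{-A}.
$$
\end{corollary}

Thus the whole effect of cancellations in \eqref{poly} is at most a
polylogarithmic thinning of the variables and an exponential change
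of scale. For instance, suppose that every edge is present with
probability $p$ and carries a random sign. Whatever the
coefficients are, the threshold value of $p$ for the event
$f(X)\ne0$ exceeds the threshold for the appearance of a non-zero
term by a factor $O(\log^4N)$ at most.

When the matchings are abundant, the right-hand side of \eqref{m1}
can be estimated directly, and no logarithm is lost. In the next
statement the vertices are divided into $n$ rows and $n$ columns.
The graph may also have edges inside these two classes.

\begin{corollary}\label{exp}
Let $\mathcal G$ be simple. For each row $i$ and each column $j$,
let\/ $0\le p_{ij}\le\Prob(|\wt X_{ij}|\ge1)$, where $p_{ij}=0$ if
$ij\notin\mathcal E$. Assume that $|a_M|\ge1$ for all perfect
matchings $M$ formed by edges with $p_{ij}>0$. Let $D>0$ and\/
$0<h\le1$ be such that all row and column sums of $(p_{ij})$ are at
most $D$ and
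\begin{equation}\label{hall}
\sum_{i\in U,\ j\in V}p_{ij}\ge hD\min\{|U|,|V|\}
\end{equation}
for all sets $U$ of rows and $V$ of columns with $|U|+|V|>n$. Then
\begin{equation}\label{e1}
Q\big(F,(ch^5D)^{n/2}\big)\ll n^2\exp(-ch^5D).
\end{equation}
\end{corollary}

For example, let $p_{ij}=p$ on the edges of a $d$-regular bipartite
graph whose biadjacency matrix has second singular value at most
$(1-\eta)d$. By the expander mixing lemma, \eqref{hall} holds with
$D=pd$ and $h=\eta/2$. For fixed $\eta$, the estimate \eqref{e1} is
then meaningful as soon as $pd$ exceeds a large multiple of
$\log n$. Taking $p_{ij}=p$ for all $i,j$, $D=pn$ and $h=1/2$, we
obtain the following statement.

\begin{corollary}\label{full}
Let $f(X)$ be the permanent or the determinant of an $n\times n$
matrix with independent entries, or the hafnian or the Pfaffian of
a $2n\times2n$ matrix with independent entries above the diagonal.
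If\/ $\Prob(|\wt X_e|\ge1)\ge p>0$ for all these entries, then
\begin{equation}\label{f1}
Q\big(F,(cpn)^{n/2}\big)\ll n^2e^{-cpn}.
\end{equation}
\end{corollary}

If $p\le1/2$ and $pn$ exceeds a large multiple of $\log n$, both the
length of the interval and the probability in \eqref{f1} are
optimal up to the value of $c$. Indeed, let the entries take the
values $1,-1,0$ with probabilities $p/2,p/2,1-p$. Then
$\E f(X)^2\le(2pn)^n$, and the first row vanishes with probability
at least $e^{-4pn}$. Corollary~\ref{full} shows that the permanent
of a random sign matrix exceeds $c^n\sqrt{n!}$ in modulus outside
an event of exponentially small probability. It also shows that the
number of perfect matchings of the Erd\H os--R\'enyi graph
$G(2n,p)$, $p\le1/2$, takes any given value with probability
$O(n^2e^{-cpn})$.

Theorem \ref{bond} requires no expansion. Goel, Kapralov and Khanna
\cite[Theorem~2.1]{GKK} proved that, for a suitable absolute
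constant $C$, percolation with parameter $Cnd^{-2}\log n$ on any
$d$-regular bipartite graph with $2n$ vertices contains a perfect
matching with probability tending to one. Hence, by \eqref{b0}, the
permanent satisfies $Q(F,0)\to0$ whenever $\Prob(\wt X_e\ne0)\ge p$
on the edges of such a graph and $pd^2$ exceeds a large multiple of
$n\log^5n$. The examples in \cite[Theorem~4.1]{GKK} show that only
the power of the logarithm can be improved in this condition.

Two limitations should be mentioned. We do not know whether
$\theta$ in Corollary~\ref{two} can be made independent of $N$.
Further, the permanent and the determinant of a {\it symmetric}
matrix are quadratic in the variables at a vertex. They are not of
the form \eqref{poly}, and the question about them raised in
\cite{HKS} is not answered here.

The proofs rest on three lemmas. The first one is the gain from
diminishing a spectral measure. The growth of level sets used in it
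goes back to Hal\'asz \cite{Hal}. Comparisons of a sum with a
thinned sum are the key to \cite{KKS} and \cite[Theorem~3.1]{HKS},
and a row-by-row comparison of Laplace transforms appears in
\cite{KL}. What we need in addition is that the right-hand side of
\eqref{sp} is an exact convex combination, valid for all spectral
measures. It can therefore be read as a random choice made at the
vertex, independently of everything else.

\begin{lemma}\label{split}
Let $\Lambda$ be a finite Borel measure on $\R$, and let
$$
\psi(t)=\int(1-\cos tx)\,\Lambda\{dx\},\qquad
\psi^*(t)=\int\min\{1,t^2x^2\}\,\Lambda\{dx\}.
$$
Let $w\ge0$ be an even integrable function which does not increase
on $[0,\infty)$. If\/ $0<\gamma\le1/3$ and $\kappa=\gamma^2/144$,
then
\begin{equation}\label{sp}
\int e^{-\psi}w\,dt\le\gamma\int e^{-\kappa\psi}w\,dt
+(1-\gamma)\int e^{-\kappa\psi^*/7}w\,dt .
\end{equation}
\end{lemma}

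The second lemma is a variant of the argument by which Barvinok
\cite{Bar} estimated Gaussian determinants.

\begin{lemma}\label{gauss}
Let $P$ be a non-zero real polynomial whose monomials are products
over matchings of $\mathcal G$, not necessarily perfect. Let
$\|P\|$ be the Euclidean norm of its vector of coefficients. If
$g_e$ are independent standard normal random variables, then
$\E|P(g)|^{-1/2}\le K^{N/4}\|P\|^{-1/2}$, where $K\ge1$ is an
absolute constant.
\end{lemma}

The third lemma removes the marks. It is not a stochastic
domination, since $\Gamma_{\gamma,\theta}$ typically has no edges
at all on a set of about $\gamma N$ vertices. The planting step in
its proof was suggested by the proofs of the Kahn--Kalai
conjectures in \cite{FKNP} and \cite{PP}.

\begin{lemma}\label{marks}
Let $\mathcal H$ be any family of perfect matchings of a simple
graph on $N$ vertices. Say that a set of edges fails if it contains
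no member of $\mathcal H$. If\/ $0<\gamma\le1/3$ and\/
$0<\theta\le\gamma/8$, then
$$
\Prob(\Gamma_{\gamma,4\theta}\text{ fails})\le
\Prob(\Gamma_\theta\text{ fails})+N^2e^{-1/(31\gamma)} .
$$
\end{lemma}
\medskip

\noindent{\bf Proof of Lemma~\ref{split}.}
The function $w$ is a mixture of indicators of intervals $[-T,T]$,
and all the functions involved are even. So it is enough to prove
\eqref{sp} for the integrals over $[0,T]$ with $w=1$.

Put $\rho=\sqrt\psi$. Since $\sqrt2\,\rho(t)$ is the norm of
$1-e^{itx}$ in $L^2(\Lambda)$, the function $\rho$ is continuous,
even and subadditive, and $\rho(0)=0$. Let $\rho_T$ be its maximum
on $[0,T]$, and let $S_r=\{t\in[0,T]:\rho(t)\le r\}$. We claim
that, for $r>0$ and $R=12r/\gamma$, the Lebesgue measures of these
sets satisfy
\begin{equation}\label{lev}
|S_r|\le\gamma\,|S_R|+(1-\gamma)\,T\,\mathbf 1\{\rho_T\le R\}.
\end{equation}
If $\rho_T\le R$, the right-hand side equals $T$. Suppose that
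$\rho_T>R$, and let $m$ be the integer part of $2/\gamma$. As
$\rho(2t)\le2\rho(t)$, the maximum of $\rho$ on $[0,T/2]$ exceeds
$R/2\ge3mr$. Hence there are $t_1,\ldots,t_m\in[0,T/2]$ with
$\rho(t_l)=3lr$. One of the sets $S_r\cap[0,T/2]$ and
$S_r\cap[T/2,T]$ has measure at least $|S_r|/2$. Translate it by
$t_l$ in the first case and by $-t_l$ in the second. The translate
lies in $[0,T]$, and $(3l-1)r\le\rho\le(3l+1)r$ on it. These $m$
translates and $S_r$ are therefore disjoint subsets of $S_R$. Thus
$|S_R|\ge(1+m/2)|S_r|\ge|S_r|/\gamma$, which proves \eqref{lev}.

Take $r=\sqrt s$ in \eqref{lev}, so that $R^2=s/\kappa$, and
integrate with respect to $e^{-s}ds$ over $s>0$. This gives
\begin{equation}\label{lev2}
\int_0^Te^{-\psi}\,dt\le\gamma\int_0^Te^{-\kappa\psi}\,dt
+(1-\gamma)\,Te^{-\kappa\rho_T^2}.
\end{equation}
Finally, $1-u^{-1}\sin u\ge\min\{1,u^2\}/7$ for all $u$.
Consequently, for $0\le t\le T$,
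$$
\rho_T^2\ge\frac1T\int_0^T\psi(u)\,du\ge\frac{\psi^*(T)}7
\ge\frac{\psi^*(t)}7 ,
$$
and \eqref{lev2} implies the required inequality. $\square$
\medskip

\noindent{\bf Proof of Lemma~\ref{gauss}.}
Let $\eta$ be a standard normal random variable and let
$s^2+b^2=1$. The restriction of the distribution of $s\eta+b$ to
$[-1/2,1/2]$ has a density bounded by an absolute constant. Hence
$\E|s\eta+b|^{-1/2}\le C$ with an absolute constant $C\ge1$. Now let
$L$ be a non-zero affine map between Euclidean spaces and let $g$
be a standard normal vector. By the singular value decomposition,
$\|L(g)\|^2/\E\|L(g)\|^2$ is a convex combination of random
variables of the form $(s\eta+b)^2$. The function $u^{-1/4}$ being
convex, we get
\begin{equation}\label{aff}
\E\|L(g)\|^{-1/2}\le C\big(\E\|L(g)\|^2\big)^{-1/4}.
\end{equation}

Let $P_j$ be the polynomial obtained from $P$ by substituting $g_e$
for $x_e$ on all edges meeting $\{1,\ldots,j\}$. Thus $P_0=P$ and
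$P_N=P(g)$. A monomial contains at most one edge at the vertex $j$.
Therefore, given the earlier substitutions, the vector of
coefficients of $P_j$ is an affine function of the variables
substituted at step $j$, and the mean value of $\|P_j\|^2$ is
$\|P_{j-1}\|^2$. By \eqref{aff},
$\E\|P_j\|^{-1/2}\le C\,\E\|P_{j-1}\|^{-1/2}$. The lemma follows
with $K=C^4$. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{main}.}
Let $\tau>0$, and let $w_0$ be the density of the centered normal
distribution with variance $\tau^{-2}$. For a random array
$\xi=(\xi_e)$, put
$$
\Phi(\xi)=\E\exp\Big(-\frac{f(\xi)^2}{2\tau^2}\Big)
=\int\E e^{itf(\xi)}\,w_0(t)\,dt .
$$
A perfect matching contains exactly one edge at each vertex $j$.
Hence
\begin{equation}\label{lin}
f(x)=\sum_{e\ni j}u_e\,x_e ,
\end{equation}
where the $u_e$ depend only on the variables on the edges not
containing $j$. We shall replace the variables in two rounds.

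For $\lambda>0$, let $Y_e(\lambda)$ have the infinitely divisible
distribution with characteristic function
$\exp\big(-\lambda\,\E(1-\cos t\wt X_e)\big)$. As in \cite{EZ}, the
inequality $u\le\exp(-(1-u^2)/2)$, $0\le u\le1$, gives
\begin{equation}\label{maj}
\big|\E e^{itX_e}\big|\le\E e^{itY_e(1/2)},\qquad t\in\R .
\end{equation}
Let $\zeta^j$ be an array of independent variables distributed as
$Y_e(1/2)$ on the edges meeting $\{1,\ldots,j\}$ and as $X_e$ on the
other edges. Conditioning on the variables on the edges not
containing $j$ and using \eqref{lin} and \eqref{maj}, we obtain
$|\E e^{itf(\zeta^{j-1})}|\le\E e^{itf(\zeta^j)}$. Therefore, for
every $y\in\R$,
\begin{equation}\label{r1}
\E\exp\Big(-\frac{(f(X)-y)^2}{2\tau^2}\Big)
\le\int\big|\E e^{itf(X)}\big|\,w_0(t)\,dt\le\Phi(\zeta^N).
\end{equation}

For the second round, put $Z_e=\delta_e\wt X_e\,g_e$. Here all the
factors are independent, $g_e$ is standard normal, and $\delta_e$
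equals $1$ with probability $\theta$ and $0$ otherwise. The
characteristic function
$$
\varphi_e(t)=1-\theta\,\E\big(1-e^{-t^2\wt X_e^2/2}\big)
$$
of $Z_e$ is even and does not increase on $[0,\infty)$. Since
$1-u\ge e^{-2u}$ for $0\le u\le1/2$, we have
\begin{equation}\label{phi}
\varphi_e(t)\ge\exp\big(-2\theta\,\E\min\{1,t^2\wt X_e^2\}\big).
\end{equation}
Mark the vertices independently with probability $\gamma$, and let
$\kappa=\gamma^2/144$. For $j=0,\ldots,N$, define an array $\xi^j$
whose entries are independent given the marks. If the edge $e$ has
an unmarked end in $\{1,\ldots,j\}$, then $\xi^j_e=Z_e$. Otherwise
$\xi^j_e$ is distributed as $Y_e(\kappa^l/2)$, where $l$ is the
number of ends of $e$ in $\{1,\ldots,j\}$. In particular, $\xi^0$ is
distributed as $\zeta^N$. Let us show that
\begin{equation}\label{r2}
\Phi(\xi^{j-1})\le\Phi(\xi^j),\qquad j=1,\ldots,N,
\end{equation}
the expectations being taken over the marks as well.

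Fix the marks of $1,\ldots,j-1$ and the variables on the edges not
containing $j$. They have the same joint distribution for both
arrays, they are independent of the mark of $j$, and they determine
the coefficients $u_e$ in \eqref{lin}. Let $I$ be the set of edges
$e\ni j$ which carry $Z_e$ in $\xi^{j-1}$, and let $J$ be the set of
the other edges at $j$. An edge $e\in J$ carries $Y_e(\lambda_e)$
with $\lambda_e\ge\kappa/2$. Put
$$
w(t)=w_0(t)\prod_{e\in I}\varphi_e(tu_e),\qquad
\psi(t)=\sum_{e\in J}\lambda_e\,\E\big(1-\cos(tu_e\wt X_e)\big).
$$
These functions are of the form required in Lemma~\ref{split}. The
conditional expectations corresponding to the two sides of
\eqref{r2} are
$$
\int e^{-\psi}w\,dt\quad\text{and}\quad
\gamma\int e^{-\kappa\psi}w\,dt
+(1-\gamma)\int\prod_{e\in J}\varphi_e(tu_e)\,w(t)\,dt .
$$
Since $\theta\le10^{-6}\gamma^4\le\kappa^2/28$, we have
$\kappa\lambda_e/7\ge2\theta$ for $e\in J$. By \eqref{phi}, the last
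product is thus at least $e^{-\kappa\psi^*(t)/7}$, and \eqref{r2}
follows from \eqref{sp}.

It remains to estimate $\Phi(\xi^N)$. The edges with $\delta_e=1$
which have an unmarked end form a copy of $\Gamma_{\gamma,\theta}$.
Fix all random variables except the $g_e$. Then $f(\xi^N)=P(g)$,
where the monomials of $P$ are products over matchings. For a
perfect matching $M\subset\Gamma_{\gamma,\theta}$, the coefficient
of $\prod_{e\in M}g_e$ is $a_M\prod_{e\in M}\wt X_e$. Hence
$\|P\|^2\ge W$, where $W=W(\Gamma_{\gamma,\theta},\wt X)$. Using
Lemma~\ref{gauss} and the inequality
$e^{-u^2/2}\le\min\{1,|u|^{-1/2}\}$, we deduce from \eqref{r1} and
\eqref{r2} that
\begin{equation}\label{r3}
\E\exp\Big(-\frac{(f(X)-y)^2}{2\tau^2}\Big)\le
\E\min\Big\{1,\Big(\frac{K^N\tau^2}{W}\Big)^{1/4}\Big\}.
\end{equation}
The left-hand side is at least
$e^{-1/8}\,\Prob(|f(X)-y|\le\tau/2)$. Since
$\min\{1,u^{-1/4}\}\le2^{1/4}(1+u)^{-1/4}$ and $e^{1/8}2^{1/4}<2$, we
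obtain \eqref{m1}. Letting $\tau\to0$ in \eqref{r3} gives
\eqref{m0}. $\square$
\medskip

\noindent{\bf Proof of Lemma~\ref{marks}.}
Adding edges which belong to no member of $\mathcal H$, we may
assume that the graph is complete. Consider first a slightly more
general model. The vertices are marked independently, each with
probability either $\gamma$ or $0$, and $B$ is the set of marked
vertices. Every edge $e$ has a weight $q_e\in(0,\gamma]$. The edges
not contained in $B$ are included in a set $\omega$ independently,
with probabilities $1-e^{-q_e}$. No edge contained in $B$ is
included.

Enumerate the members of $\mathcal H$ as $M_1,\ldots,M_L$. Let
$v(\omega)$ be the least $l$ such that $M_l\subset\omega$, with
$v(\omega)=L+1$ if $\omega$ fails. We write $\omega+e$ for
$\omega\cup\{e\}$. Call an ordered pair $(j,i)$ of distinct marked
vertices {\it useful} if $v(\omega+ij)<v(\omega)$. This property is
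symmetric in $i$ and $j$. For $j\in B$, let $b_j$ be the sum of the
weights $q_{ij}$ over the useful pairs $(j,i)$, and put
$$
A(s)=\sum_{j=1}^N\Prob(j\in B,\ b_j\ge s),\qquad s\ge0 .
$$
The main step is to prove that
\begin{equation}\label{key}
A(1)\le Ne^{-1/(31\gamma)} .
\end{equation}

For a useful pair $(j,i)$, let $s_{ji}$ be the sum of the weights
$q_{kj}$ over all $k\in B\setminus\{j\}$ with
$v(\omega+kj)<v(\omega+ij)$. The matching with number $v(\omega+ij)$
contains the edge $ij$, and hence no other edge at $j$. So, for
fixed $j$, these numbers are distinct for distinct useful pairs
$(j,i)$. It follows that
\begin{equation}\label{part}
\text{the intervals }[s_{ji},s_{ji}+q_{ij})
\text{ form a partition of }[0,b_j).
\end{equation}
Denoting by $\sum'$ the sum over all useful pairs $(j,i)$, we claim
that
\begin{equation}\label{plant}
\E\sum\nolimits'q_{ij}\,\mathbf 1\{s_{ji}\ge s,\ s_{ij}\le1\}
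\le5\gamma A(s),\qquad s\ge0 .
\end{equation}

Fix $j$. Take an outcome $(B,\omega)$ of positive probability and a
vertex $i$ such that $(j,i)$ is useful, $s_{ji}\ge s$ and
$s_{ij}\le1$. Consider all outcomes $(B',\omega')$ of the following
form. The set $B'$ is $B\setminus\{i\}$. The set $\omega'$ consists
of $\omega$, of the edge $ij$, and of an arbitrary collection of
edges $ik$ such that $k\in B\setminus\{i,j\}$ and
$v(\omega+ik)\ge v(\omega+ij)$. The edges from $i$ to $B'$ which are
excluded here have total weight $s_{ij}$. So the total probability
of these outcomes is
\begin{equation}\label{ratio}
\Prob(B,\omega)\,\frac{1-\gamma}{\gamma}\,(1-e^{-q_{ij}})\,e^{-s_{ij}}
\ge\Prob(B,\omega)\,\frac{q_{ij}}{5\gamma},
\end{equation}
where we used $q_{ij}\le\gamma\le1/3$. A matching contains at most
one of the added edges. Therefore $v(\omega')=v(\omega+ij)$, which
has two consequences. First, every vertex $k$ counted in $s_{ji}$
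belongs to $B'$ and satisfies
$$
v(\omega'+kj)\le v(\omega+kj)<v(\omega').
$$
Thus, in the new outcome, $j$ is marked and $b_j\ge s$. Second, the
new outcome determines $i$, as the partner of $j$ in
$M_{v(\omega')}$. It then determines $B=B'\cup\{i\}$, and also
$\omega$, which is obtained by deleting the edges between $i$ and
$B'$. Hence distinct triples $(B,\omega,i)$ produce disjoint subsets
of the event $\{j\in B,\ b_j\ge s\}$. Summing \eqref{ratio} over
these triples and then over $j$, we obtain \eqref{plant}.

Let $0\le s\le1$. Divide the useful pairs with $s\le s_{ji}\le1$
into those with $s_{ij}\le1$ and those with $s_{ij}>1$. To the first
class apply \eqref{plant}. To the second apply \eqref{plant} with
$s=1$ and with $i$ and $j$ interchanged. We get
\begin{equation}\label{both}
\E\sum\nolimits'q_{ij}\,\mathbf 1\{s\le s_{ji}\le1\}
\le5\gamma A(s)+5\gamma A(1)\le10\gamma A(s).
\end{equation}
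Suppose now that $s+31\gamma\le1$ and $b_j\ge s+31\gamma$. The
intervals \eqref{part} have lengths at most $\gamma$, so those with
left end in $[s,1]$ cover $[s+\gamma,s+31\gamma)$. The left-hand
side of \eqref{both} is therefore at least
$30\gamma A(s+31\gamma)$. Thus $A(s+31\gamma)\le A(s)/3$. Since $A$
does not increase and $A(0)\le\gamma N\le N/3$, iteration gives
\eqref{key}.

Now we remove the marks one vertex at a time. Put
$q=-\log(1-4\theta)$, so that $q\le8\theta\le\gamma$. Let $\Prob_j$
refer to the model in which the vertices $1,\ldots,j$ are never
marked, the other vertices are marked with probability $\gamma$,
and $q_e=2^{-l}q$, where $l$ is the number of ends of $e$ in
$\{1,\ldots,j\}$. Under $\Prob_0$, the set $\omega$ is distributed
as $\Gamma_{\gamma,4\theta}$. Under $\Prob_N$, it is the bond
percolation with parameter $1-(1-4\theta)^{1/4}\ge\theta$. In view
of \eqref{key}, it suffices to prove that
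\begin{equation}\label{step}
\Prob_{j-1}(\omega\text{ fails})\le\Prob_j(\omega\text{ fails})
+\Prob_{j-1}(j\in B,\ b_j\ge1).
\end{equation}

Fix the marks of the vertices other than $j$ and the set $\omega_0$
of the edges of $\omega$ not containing $j$. Their distribution is
the same in both models. If $\omega_0$ does not fail, there is
nothing to prove. Otherwise let $S$ be the set of vertices $i$ such
that $\omega_0+ij$ does not fail. A set obtained from $\omega_0$ by
adding edges at $j$ fails if and only if none of the added edges
leads to $S$. Let $a$ and $b$ be the total weights, in the model
$\Prob_{j-1}$, of the edges joining $j$ to the unmarked and to the
marked vertices of $S$, respectively. The conditional probabilities
of failure in the two models are
$$
e^{-a}\big((1-\gamma)e^{-b}+\gamma\big)\quad\text{and}\quad e^{-(a+b)/2}.
$$
If $b\le1$, then $z=e^{-b/2}$ lies in $[1/2,1]$, and
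$$
(1-\gamma)z^2+\gamma-z=(1-z)\big(\gamma-(1-\gamma)z\big)\le0 .
$$
So the first probability does not exceed the second. If $b>1$, it
exceeds the second by at most $\gamma e^{-a}$. This is the
conditional probability that $j$ is marked and $\omega$ fails, and
on that event $b_j=b$. Inequality \eqref{step} follows. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{bond}.}
Put $\gamma=(4\cdot10^6\,\theta)^{1/4}$, so that
$31\gamma\le1400\,\theta^{1/4}$. If $\gamma>1/3$, then
$\Delta\ge4e^{-3/31}>1$, and the assertion is trivial. Otherwise
Theorem~\ref{main} applies to $\Gamma_{\gamma,4\theta}$, and the
conditions of Lemma~\ref{marks} are satisfied.

Fix $z\in\R^{\mathcal E}$ and $u>0$. Form a random family
$\mathcal H$ by including the perfect matchings $M$ independently,
with probabilities $1-\exp\big(-u\,a_M^2\prod_{e\in M}z_e^2\big)$. A
given set $S$ of edges then fails with probability $e^{-uW(S,z)}$.
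Averaging the inequality of Lemma~\ref{marks} over $\mathcal H$, we
find that
\begin{equation}\label{lap}
\E e^{-uW(\Gamma_{\gamma,4\theta},z)}\le
\E e^{-uW(\Gamma_\theta,z)}+\Delta .
\end{equation}
Substitute $z=\wt X$ and take expectations. Letting $u\to\infty$ and
using \eqref{m0}, we get \eqref{b0}. Next, $(1+x)^{-1/4}$ is the
Laplace transform of the gamma distribution with shape parameter
$1/4$. Put $u=s/(K^N\tau^2)$ and integrate in $s$ with respect to
this distribution. Together with \eqref{m1}, this gives \eqref{b1}.
$\square$
\medskip

\noindent{\bf Proof of Corollary~\ref{two}.}
Write $X_e=\varepsilon_e|X_e|$ and $X'_e=\varepsilon'_e|X'_e|$, where
the $\varepsilon_e$ and $\varepsilon'_e$ are independent uniform
signs, independent of the moduli. Given the moduli, the mean value
of $f(X)^2$ is $W(\mathcal E,X)$, and the lower bound follows from
Chebyshev's inequality. Further, $|\wt X_e|\ge|X_e|$ whenever
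$\varepsilon_e\ne\varepsilon'_e$. These events have probability
$1/2$ and are independent of each other and of the moduli. Hence
$W(\Gamma_{2\theta},\wt X)$ stochastically dominates
$W(\Gamma_\theta,X)$. Apply Theorem~\ref{bond} with $2\theta$ in
place of $\theta$, choosing $c(A)$ so small that $2\theta\le1$ and
$\Delta\le N^{-A}$. For $\tau>0$ it remains to note that
$(1+W/(K^N\tau^2))^{-1/4}\le2^{-N/4}$ if $W>(2K)^N\tau^2$. $\square$
\medskip

\noindent{\bf Proof of Corollary~\ref{exp}.}
Take $\gamma=h/8$ and $\theta=10^{-6}\gamma^4$, and put
$r=\theta hD/4$, which is a constant multiple of $h^5D$. We may
assume that $n^2e^{-r/4}\le1/2$, since otherwise \eqref{e1} is
trivial.

For a row $i$, let $\sigma_i$ be the sum of the $p_{ij}$ over the
marked columns $j$. Then $\E e^{\sigma_i}\le e^{2\gamma D}$, whence
$\Prob(\sigma_i>hD/2)\le e^{-2\gamma D}$. The same holds for the
columns. Outside an event of probability at most
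$2ne^{-2\gamma D}$, all these sums are at most $hD/2$. Fix marks
with this property. The pairs with two marked ends then contribute
at most $\frac12hD\min\{|U|,|V|\}$ to the sum in \eqref{hall}.

Call an edge $ij$ {\it good} if $p_{ij}>0$,
$ij\in\Gamma_{\gamma,\theta}$ and $|\wt X_{ij}|\ge1$. Let $m(U,V)$
be the number of good edges between $U$ and $V$. If $|U|+|V|>n$ and
$\min\{|U|,|V|\}=s$, then $m(U,V)$ is a sum of independent
indicators with mean at least $2rs$. By Chernoff's inequality,
$\Prob(m(U,V)<rs)\le e^{-rs/4}$. There are at most $2n^{2s}$ such
pairs $U,V$, because the complement of the larger set has fewer
than $s$ elements. Hence, outside an event of probability at most
$4n^2e^{-r/4}$,
\begin{equation}\label{ore}
m(U,V)\ge r\,(|U|+|V|-n)\qquad\text{for all }U,V .
\end{equation}

By the max-flow min-cut theorem, \eqref{ore} implies that there is a
doubly stochastic $n\times n$ matrix, supported on the good edges,
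with entries at most $1/r$. According to the theorem of Egorychev
\cite{Eg} and Falikman \cite{Fal}, the permanent of such a matrix is
at least $n!/n^n\ge e^{-n}$. The good edges therefore contain at
least $(r/e)^n$ perfect matchings, and
$W(\Gamma_{\gamma,\theta},\wt X)\ge(r/e)^n$. Choosing
$\tau=(e^{-5}K^{-2}r)^{n/2}$ in \eqref{m1}, we obtain
$$
Q(F,\tau)\le2\big(2ne^{-2\gamma D}+4n^2e^{-r/4}+e^{-n}\big).
$$
Condition \eqref{hall} with $|U|=1$ and $|V|=n$ shows that
$hD\le n$, and \eqref{e1} follows. $\square$

\end{document}
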